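\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calI}{\mathcal I}
\newcommand{\calN}{\mathcal N}
\newcommand{\calD}{\mathcal D}
\newcommand{\calX}{\mathcal X}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

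\begin{document}
\title{\textbf{\Large Quickest Detection of Weak Changes in Hawkes Networks Is a Brownian Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Score procedures for monitoring Hawkes networks are designed as though the scores were Gaussian and nothing else in the data mattered. We justify this for weak changes, after a small randomized correction of the score, in networks of exponential size. Consider a Hawkes network with exponential kernel, base rates bounded below and mean rates bounded above. Let $n$ be large. Suppose that there are at most $e^n$ nodes, that each node has at most $n$ incoming edges that may change, and that no influence changes by more than $n^{-22}$. Any number of nodes may be affected. We prove that the event stream and a family of independent Brownian motions, with drifts determined by the Fisher information, can each be simulated online from the other without knowing the change. The clock slows by a factor $1+1/n$, and the total variation error is at most $e^{-n^2}$ per block of length $n^{40}$. Hence any detection procedure for either model with average run length at least $\gamma$, where $\gamma\le e^n$, yields one for the other model with the same guarantee. Its worst-case delay against every such change grows by at most the factor $1+1/n$ plus five blocks. For weak changes we deduce the optimal delay for a known change including its constant term, the sharp minimax delay when few of many disjoint clusters change, and false discovery rate control for localization after an alarm.}

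\section{INTRODUCTION}

Hawkes processes describe events on a network when each event raises the rate of later events at other nodes. They are used for spike trains, trades, earthquakes and messages. In all of these settings one would like to notice quickly that the pattern of influence has changed, usually on an unknown part of the network.

Quickest detection is best understood for independent Gaussian streams. The CUSUM rule is exactly optimal for a known Brownian drift \citep{shiryaev,beibel}, and there are sharp results for many streams of which few are affected \citep{xs,chan}. Event data on a network are discrete, asynchronous and dependent across both time and nodes. A change at one node also alters the rates at every node downstream.

Procedures for Hawkes networks have therefore been developed one at a time. \citet{li} use generalized likelihood ratios, \citet{wang} use CUSUM with a specified alternative, and \citet{zhou} treat detection and localization for spatio-temporal processes. Our starting point is \citet{zwx}, who avoid estimating the post-change parameters by scanning score statistics over clusters of edges. They calibrate the scan by replacing the scores with their Gaussian limit, and they leave the false discovery rate of localization for later study. Their approach raises two questions. Can the Gaussian model be trusted when the network is large and false alarms are very rare? And does a monitor that works in this model lose anything against the best procedure that sees all the events?

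In this paper we answer both questions for weak changes, which are the changes that score tests are meant for. Theorem~\ref{thm:sim} gives two converters. One turns events into independent Brownian motions, by slightly reweighting the scores and adding a little noise drawn by rejection sampling. The other turns Brownian motions back into a Hawkes network. Neither knows the change, both run at almost full speed, and both have exponentially small error. Theorem~\ref{thm:delay} deduces that the two detection problems have the same attainable delays, procedure by procedure, up to a factor $1+1/n$ and five blocks of data. Here $n$ bounds the number of candidate parents of a node and the logarithms of the network size and of the run length, and each influence may change by up to $n^{-22}$. Subject to this, the clusters may have any shape, number and overlap. The pre-change network may be dense and strongly interacting, provided that its base rates are bounded below and its mean rates above.

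The known Gaussian approximations do not give such a statement. Central limit theorems for the score \citep{ogata,rathbun} and local asymptotic normality \citep{dr} concern a fixed network. The coupling of Hawkes counters with diffusions in \citet{jaffard} compares paths and is not a parameter-free conversion. Bounds on the Le Cam distance between Poisson and Gaussian experiments are polynomial in the amount of data \citep{rsh,ouimet}, so they cannot be summed over exponentially many nodes. We obtain exponential accuracy by giving up a vanishing fraction of the observation time.

Three earlier ideas are close to ours. \citet{mpst} compare experiments with two hypotheses by the rate at which samples of one can be exchanged for samples of the other. \citet{lbp} simulate scalar non-Gaussian models from a Gaussian observation by means of signed kernels, at a polylogarithmic cost in signal-to-noise ratio. Our second converter starts from a signed kernel of that kind, written as a complex integral. Removing the bias of an adaptive design by predictable weights goes back at least to \citet{deshpande}. What is new here is conversion in both directions, at an exchange rate tending to one, for interacting processes. The proof treats the likelihood of each node as a function of a complex parameter. These functions are orthogonal martingales, which removes the dependence between nodes exactly, and a contour shift shows that the resulting kernels are nonnegative up to negligible error.

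Section 2 introduces the network and its scores, and Section 3 the two detection problems. Section 4 gives the construction and the main theorems. Section 5 contains applications and Section 6 concludes. The longer proofs are in the appendices.

\section{PRELIMINARIES}

Let $N_q$ count the events at node $q\in[M]=\{1,\dots,M\}$. We choose the time unit so that the kernel has decay rate one. The state of the network, started from $x\in[0,\infty)^M$, is
\[
X_p(t)=x_pe^{-t}+\int_{(0,t]}e^{-(t-s)}N_p(ds).
\]
Let $A_0=(\alpha_{p,q})\ge0$ be the known pre-change influence matrix. Under the matrix $A_0+\Delta$, node $q$ has conditional intensity
\begin{equation}\label{eq:int}
\lambda^\Delta_q(t)=\mu_q+\sum_p(\alpha_{p,q}+\Delta_{p,q})X_p(t-).
\end{equation}
We write $\bbP_{\Delta,x}$ for the resulting law. Our only assumption on the pre-change network is that, for a constant $B\ge1$,
\begin{equation}\label{eq:ass}
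\mu_q\ge1/B\ \text{ for all }q,\qquad m=\mu+A_0^\top m\ \text{ has a solution }m\in(0,B]^M.
\end{equation}
Then $A_0$ has spectral radius less than one, and $m$ is the vector of stationary mean rates. Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $B$.

Each node $q$ has a nonempty set $P_q$ of at most $d$ \emph{candidate parents}. Only the edges $(p,q)$ with $p\in P_q$ may change. For a scan over given clusters, these are the edges that belong to some cluster. Put $\Delta_q=(\Delta_{p,q})_{p\in P_q}$. The score for $\Delta_q$ at $\Delta=0$ and its Fisher information are
\begin{equation}\label{eq:score}
\int_0^t\frac{X_{P_q}(s-)}{\lambda_q^0(s)}\,\{N_q(ds)-\lambda^0_q(s)ds\},
\qquad
\calI_q=\bbE\Big[\frac{X_{P_q}X_{P_q}^\top}{\lambda_q^0}\Big],
\end{equation}
where the expectation is under the stationary pre-change law.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The product $a\cdot b=\sum a_jb_j$ is bilinear, also for complex vectors.

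\section{PROBLEM SETUP}

Fix an integer $n$ with
\begin{equation}\label{eq:n}
n\ge n_0,\qquad d\le n,\qquad M\le e^n .
\end{equation}
The class of \emph{weak changes} is
\[
\calD_n=\{\Delta:\ A_0+\Delta\ge0,\ \ \max_{p,q}|\Delta_{p,q}|\le n^{-22},\ \ \Delta_{p,q}=0\text{ for }p\notin P_q\}.
\]
We compare two models with an unknown change-point $\tau\ge0$ and change $\Delta\in\calD_n$.

In the \emph{Hawkes model}, $X(0)=0$, and the intensities are $\lambda^0_q$ up to time $\tau$ and $\lambda_q^\Delta$ afterwards. Events before $\tau$ continue to excite after $\tau$. \citet{zwx} discard them instead, which for $A_0\ne0$ makes intensities drop at $\tau$ even if $\Delta=0$.

In the \emph{Brownian model} one observes $W=(W_q)_{q\in[M]}$, where
\begin{equation}\label{eq:bm}
dW_q(t)=\calI_q^{1/2}\Delta_q\,\mathbb I(t>\tau)\,dt+dW_q^0(t)
\end{equation}
and the $W^0_q$ are independent standard Brownian motions in $\bbR^{P_q}$. The network enters this model only through the matrices $\calI_q$.

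A procedure is a stopping time $T$. It may use auxiliary randomness independent of the data, whose past is included in the filtration $\calF_t$. Its average run length (ARL) is $\bbE_\infty T$, the mean when there is no change. Its expected detection delay, in the sense of \citet{lorden}, is
\[
\EDD(T,\Delta)=\sup_{\tau\ge0}\operatorname{ess\,sup}\ \bbE_{\tau,\Delta}[(T-\tau)^+\mid\calF_\tau].
\]
For $\Theta\subset\calD_n$, let $D_{\rm H}(\Theta,\gamma)$ and $D_{\rm W}(\Theta,\gamma)$ be the infimum of $\sup_{\Delta\in\Theta}\EDD(T,\Delta)$ over procedures with ARL at least $\gamma$, in the Hawkes and Brownian models respectively.

\section{CONVERSION BETWEEN EVENTS AND GAUSSIAN SCORES}

The converters work on blocks of time. We use the constants
\[
\delta=n^{40},\quad \delta_+=(1+1/n)\delta,\quad \eps=\frac1{2n},\quad w=(1+\eps)\delta,\quad H=n^{35},\quad R=n^2,
\]
and the set of ordinary states $\calX=\{x:\|x\|_\infty\le n^3\}$.

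\subsection{Regularity of the Observed Information}

Define the standardized score direction and two versions of the observed information:
\[
\xi_q(t)=\frac{\calI_q^{-1/2}X_{P_q}(t-)}{\lambda^0_q(t)},\qquad
G_q(t)=\int_0^t\xi_q\xi_q^\top\lambda_q^0\,ds,\qquad
V_q(t)=\int_0^t\xi_q\xi_q^\top dN_q .
\]
Let $\sigma$ be the infimum of the times $t$ at which $\|X(t)\|_\infty>n^4$, or at which $\|G_q(t)-t\,\Id\|>H$ or $\|V_q(t)-t\,\Id\|>H$ for some $q$. This stopping time does not involve $\Delta$.

\begin{lemma}\label{lem:reg}
Assume \eqref{eq:ass} and \eqref{eq:n}, and let $\Delta\in\calD_n$ and $t\ge\delta$.
\begin{enumerate}
\item[(i)] The eigenvalues of every $\calI_q$ lie in $[c/d,\,Cd]$.
\item[(ii)] For every $x$, $\bbE_{\Delta,x}\|X(t)\|_\infty\le n^2+\|x\|_\infty/4$.
\item[(iii)] For $x\in\calX$, both $\bbP_{\Delta,x}(X(t)\notin\calX)$ and $\bbP_{\Delta,x}(\sigma\le\delta_+)$ are at most $e^{-cn^3}$.
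\end{enumerate}
\end{lemma}

\subsection{Gaussianized Score Statistics}\label{sec:constr}

The first converter reads the events in $[0,\delta_+]$ and writes a path $\widetilde W$ on $[0,\delta]$. If $x\notin\calX$ or $\sigma\le\delta_+$, it writes a standard Brownian motion. Otherwise it performs the following steps at each node $q$, with independent randomness at different nodes. We drop the index $q$.

\emph{Step 1: weighted score.} Let stage $0$ be $[0,w]$. Follow it by stages $1,\dots,J$ of length $4H$ each, where $J=n^3$. They end before $\delta_+$. Let $G^{(j)}$ be the increment of $G$ over stage $j$, and set
\begin{equation}\label{eq:weights}
\Lambda_0=\Id,\qquad Q_j=w\,\Id-\sum_{l\le j}\Lambda_lG^{(l)},\qquad \Lambda_{j+1}=\frac{Q_j}{4H}.
\end{equation}
Put $v(t)=w^{-1/2}\Lambda_j\xi(t)$ during stage $j$, and $v(t)=0$ after stage $J$. Compute $S=\int v\,(dN-\lambda^0dt)$. The contribution of stage $0$ is the standardized score \eqref{eq:score}. The later stages have small weights and cancel the fluctuation of the observed information.

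\emph{Step 2: tilted noise.} With the product running over the event times $t$ of the node, let
\[
f(a)=e^{a\cdot a/2}\prod_t(1+a\cdot v(t))\,e^{-a\cdot v(t)} .
\]
Draw independent $U,U'\sim\calN(0,\Id/\eps)$. If $|U|\le R$ and $|U'|\le R$, accept them with probability $\frac12\operatorname{Re}f(U+\ii U')$. Repeat until a pair is accepted.

\emph{Step 3: output.} Set $\widetilde W(\delta)=\delta w^{-1/2}(S+\eps U)$, and fill in $[0,\delta]$ with a Brownian bridge.

No parameter is estimated in these steps. The proof shows that $|f-1|\le1/2$ at the points used, and that about two draws are needed on average.

\begin{theorem}\label{thm:sim}
Assume \eqref{eq:ass} and \eqref{eq:n}. The following hold for all $x\in\calX$ and $\Delta\in\calD_n$.
\begin{enumerate}
\item[(a)] Under $\bbP_{\Delta,x}$, the law of $\widetilde W$ is within total variation $e^{-n^2}$ of the law of \eqref{eq:bm} on $[0,\delta]$ with $\tau=0$.
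\item[(b)] There is a Markov kernel, depending on $x$ but not on $\Delta$, that maps \eqref{eq:bm} on $[0,\delta_+]$ with $\tau=0$ to an event path on $[0,\delta]$ whose law is within total variation $e^{-n^2}$ of $\bbP_{\Delta,x}$.
\end{enumerate}
For every input, the law of either output is absolutely continuous with respect to the corresponding law with $\Delta=0$.
\end{theorem}

Either converter can be applied block after block, with $x$ taken to be the current real or simulated state. Suppose that the parameter is constant on each input block and that the initial state is in $\calX$. By Lemma~\ref{lem:reg}(iii) and the Markov property, $K$ output blocks can then be coupled with the target model so that
\begin{equation}\label{eq:stream}
\bbP(\text{they differ, or the state is outside $\calX$ at the end of some block})\le 2Ke^{-n^2}.
\end{equation}

\begin{remark}
Apply any scan statistic to $\widetilde W$. By \eqref{eq:stream}, Gaussian calculations of its false alarm probability and power over $K$ such blocks are correct to within $2Ke^{-n^2}$, however many clusters are scanned. No bound on the total signal is needed. In particular, the laws of a single block with and without the change may be nearly singular.
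\end{remark}

\subsection{Performance Metrics of the Converted Procedures}

The next theorem allows the change to occur in the middle of a block and after the least favorable history.

\begin{theorem}\label{thm:delay}
Assume \eqref{eq:ass} and \eqref{eq:n}, and let $\gamma\le e^n$. For every procedure $T$ in either model with ARL at least $\gamma$, there is a procedure $T'$ in the other model with ARL at least $\gamma$ such that
\[
\EDD(T',\Delta)\le(1+1/n)\,\EDD(T,\Delta)+5\delta\qquad\text{for all }\Delta\in\calD_n .
\]
Consequently, for every $\Theta\subset\calD_n$,
\begin{equation}\label{eq:minimax}
|D_{\rm H}(\Theta,\gamma)-D_{\rm W}(\Theta,\gamma)|\le D_{\rm W}(\Theta,\gamma)/n+5\delta .
\end{equation}
\end{theorem}

Thus lower bounds for independent Gaussian streams apply to all procedures on the network, and upper bounds are attained by procedures that see only the Gaussianized scores and whether the state is in $\calX$.

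\begin{remark}
The estimate \eqref{eq:minimax} is sharp to first order when $D_{\rm W}\gg\delta$. If the changes have entries of size at most $\epsilon\to0$, one may take $n=\lfloor\epsilon^{-1/22}\rfloor$. Then $d$ may be as large as $n$, and $M$ and $\gamma$ as large as $e^n$. The exponents $22$ and $40$ have not been optimized and are too large for numerical use. We make no claim about the computational cost of the converter in Theorem~\ref{thm:sim}(b).
\end{remark}

\section{APPLICATIONS}

We assume \eqref{eq:ass}, \eqref{eq:n} and $\gamma\le e^n$ in this section. Write $\iota(\Delta)=\sum_q\Delta_q^\top\calI_q\Delta_q$ for the squared length of the drift in \eqref{eq:bm}.

\subsection{A Known Change}

For a known Brownian drift of squared length $\iota>0$, CUSUM minimizes Lorden's delay subject to an ARL of at least $\gamma$. The minimum is
\[
D^*=\frac2\iota(h-1+e^{-h}),\qquad\text{where $h>0$ solves}\quad \frac2\iota(e^h-h-1)=\gamma
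\]
\citep{shiryaev,beibel,moustakides}. The optimality proof uses only that the noise is a Brownian motion in the observer's filtration. So neither randomization nor the coordinates orthogonal to the drift can help, and \eqref{eq:minimax} gives the following.

\begin{corollary}
Let $\Delta\in\calD_n$ and $\iota=\iota(\Delta)>0$. Then $|D_{\rm H}(\{\Delta\},\gamma)-D^*|\le D^*/n+5\delta$. In particular, if $\iota\delta\to0$, $\gamma\iota\to\infty$ and $\log\gamma=o(n)$, then
\[
D_{\rm H}(\{\Delta\},\gamma)=\frac2\iota\Big(\log\frac{\gamma\iota}2-1+o(1)\Big).
\]
\end{corollary}

\subsection{A Few Affected Clusters among Many}

Consider $L$ clusters with disjoint sets of receiving nodes. Cluster $l$ may undergo a known change $\Delta^{(l)}\in\calD_n$ on the edges into its receiving nodes, and $\iota(\Delta^{(l)})=\iota>0$ for all $l$. Fix $b\in(1/2,1)$, and let $\Theta_b$ consist of all sums of at least $L^{1-b}$ distinct changes $\Delta^{(l)}$. Let
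\[
r^*(b)=\begin{cases}b-1/2,&b\le3/4,\\(1-\sqrt{1-b})^2,&b>3/4.\end{cases}
\]

\begin{corollary}\label{cor:sparse}
Let $L\to\infty$ with $\iota\delta\le1$, $\gamma\iota\ge\log^2L$ and $\log(\gamma\iota)\le L^{o(1)}$. Then
\[
D_{\rm H}(\Theta_b,\gamma)=(2r^*(b)+o(1))\,\frac{\log L}{\iota}.
\]
\end{corollary}

The constant is the sparse Gaussian boundary of \citet{ingster} and \citet{dj}. Its role for independent streams is due to \citet{chan}. Here the clusters may excite one another through any $A_0$ that satisfies \eqref{eq:ass}.

\subsection{False Discovery Rate of Localization}

Again take $L$ clusters with disjoint sets of receiving nodes, but let $\Delta\in\calD_n$ be arbitrary. Call a cluster unaffected if $\Delta_q=0$ at each of its receiving nodes. After an alarm at time $T$, convert $K$ further blocks and compute
\[
\Gamma^{(l)}=u_l\cdot\widetilde W(K\delta)/\sqrt{K\delta},\qquad l=1,\dots,L.
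\]
Here $u_l$ is any fixed unit vector supported on the coordinates of the receiving nodes of cluster $l$. The cluster statistic of \citet{zwx} has this form once the score of node $q$ is replaced by $\calI_q^{1/2}\widetilde W_q$.

\begin{corollary}
Apply the procedure of \citet{bh} at level $\alpha$ to the two-sided normal $p$-values of the $\Gamma^{(l)}$. On the event $\{\tau\le T<\infty,\ X(T)\in\calX\}$, its false discovery rate given $\calF_T$ is at most $\alpha+2Ke^{-n^2}$.
\end{corollary}

\begin{proof}
In the Brownian model the $\Gamma^{(l)}$ are independent, and they are standard normal for unaffected clusters. The Benjamini--Hochberg theorem then bounds the false discovery rate by $\alpha$. Apply the strong Markov property at $T$ and \eqref{eq:stream}.
\end{proof}

\section{CONCLUSION}

For weak changes, a Hawkes network with exponential kernel and bounded rates can be exchanged online for independent Brownian motions, and back, with a vanishing loss of time and exponentially small error. A slightly corrected score is therefore Gaussian and carries essentially all the information about the change. Designing a monitor for any family of such changes reduces to a Gaussian problem, provided that the delay is long compared with one block. It remains to find the best exponents and to treat general kernels.

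\appendix
\titleformat{\section}{\large\bfseries}{Appendix \thesection.}{.5em}{}

\section{Proof of Lemma \ref{lem:reg}}

In the appendices, a quantity is \emph{negligible} if it is at most $e^{-cn^3}$ for $n\ge n_0$. Multiplication by $M$ or by $e^{Cn\log n}$ preserves this property. We use the standard likelihood formula and martingale representation for point processes \citep{bremaud}. We also use Bernstein's inequality \citep{vdg}: a local martingale $Y$ with $Y_0=0$ and jumps bounded by $a$ satisfies
\begin{equation}\label{eq:bern}
\bbP\big(|Y_t|\ge y\text{ and }\langle Y\rangle_t\le z\text{ for some }t\big)\le2\exp\{-y^2/(2z+2ay)\}.
\end{equation}

Put $A=A_0+\Delta$, $\kappa=1/(4B^2)$ and $|\omega|_m=\sum_pm_p|\omega_p|$. By \eqref{eq:ass}, $1/B\le m_q\le B$ and $A_0^\top m\le(1-4\kappa)m$. The columns of $\Delta$ have $\ell_1$ norm at most $n^{-21}$, so
\begin{equation}\label{eq:contr}
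A^\top m\le(1-2\kappa)m,\qquad|A\omega|_m\le(1-2\kappa)|\omega|_m .
\end{equation}
In particular, the column sums of $A$ are at most $B^2$. The generator of $X$ is
\[
\mathcal LF(x)=-x\cdot\nabla F(x)+\sum_q\lambda_q^\Delta(x)\{F(x+e_q)-F(x)\}.
\]

\emph{Exponential moments.} Let $\psi(t)=\kappa B^{-2}\exp\{t((1+\kappa)A-\Id)\}e_p\ge0$. By \eqref{eq:contr}, $|\psi(t)|_m\le\kappa e^{-\kappa t}/B$. Hence $\psi_q\le\kappa$ and $e^{\psi_q}-1\le(1+\kappa)\psi_q$. Applying $\mathcal L$ shows that
\[
\exp\Big\{\psi(t-s)\cdot X(s)+(1+\kappa)\int_0^{t-s}\mu\cdot\psi(r)\,dr\Big\},\qquad0\le s\le t,
\]
is a supermartingale. Therefore
\begin{equation}\label{eq:mgf}
\bbE_{\Delta,x}\exp\{\kappa B^{-2}X_p(t)\}\le\exp\{C+Ce^{-\kappa t}\|x\|_\infty\}.
\end{equation}
Summing over $p$ and using Jensen's inequality gives $\bbE_{\Delta,x}\|X(t)\|_\infty\le C(n+e^{-\kappa t}\|x\|_\infty)$, which proves (ii). Markov's inequality gives the first bound in (iii). Since $X_p(t)\le eX_p(\lceil t\rceil)$, a union bound over nodes and integer times shows that, for $x\in\calX$, the event
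\[
\Omega_0=\Big\{\sup_{t\le2\delta}\|X(t)\|_\infty\le n^4\Big\}
\]
fails with negligible probability. Letting $t\to\infty$ in \eqref{eq:mgf} bounds an exponential moment of each $X_p$ under the stationary law. So the stationary moments of $X_p$ and $\lambda_p^0$ of any fixed order are at most $C$.

\emph{Fisher information.} The upper bound in (i) follows by taking the trace. For the lower bound, let $u$ be a unit vector supported on $P_q$ and put $Y=u\cdot X$. Stationarity gives $\bbE\mathcal LY^2=0$, that is, $\sum_pu_p^2m_p=2\bbE[Y(Y-u\cdot\lambda^0)]$. By the Cauchy--Schwarz inequality,
\[
\frac1B\le2\,(u^\top\calI_qu)^{1/2}\,\big(\bbE[\lambda_q^0(Y-u\cdot\lambda^0)^2]\big)^{1/2}\le C\,(d\,u^\top\calI_qu)^{1/2}.
\]
This proves (i).

\emph{Coupling.} Construct two networks $X,X'$ by thinning the same Poisson measures, as in \citet{bm}. The vector $\zeta(t)=\bbE|X(t)-X'(t)|$, with absolute values taken coordinatewise, satisfies
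\[
\zeta_q(t)\le e^{-t}\zeta_q(0)+\int_0^te^{-(t-s)}\,\bbE|\lambda_q(s)-\lambda_q'(s)|\,ds .
\]
If both networks have matrix $A$, the last expectation is at most $(A^\top\zeta(s))_q$, and so
\begin{equation}\label{eq:c1}
\zeta(t)\le e^{t(A^\top-\Id)}\zeta(0).
\end{equation}
If instead $X'$ is stationary with matrix $A_0$ and $X(0)\in\calX$, that expectation is at most $(A^\top\zeta(s))_q+Bn^{-21}$. Then \eqref{eq:contr} gives
\begin{equation}\label{eq:c2}
\|\zeta(t)\|_\infty\le C(n^3e^{-2\kappa t}+n^{-21}).
\end{equation}

\emph{Concentration.} Fix $q$ and $p,p'\in P_q$, and put $F(x)=(x_p\wedge n^4)(x_{p'}\wedge n^4)/\lambda^0_q(x)$. Then $0\le F\le Bn^8$, and $|F(x)-F(y)|\le\sum_r\omega_r|x_r-y_r|$ for a vector $\omega\ge0$ with $|\omega|_m\le Cn^8$. The stationary pre-change mean of $F$ differs negligibly from $(\calI_q)_{p,p'}$. By \eqref{eq:c2}, for $t\le2\delta$ the mean of $\int_0^tF(X(s))ds$ is within $Cn^8(n^3+tn^{-21})\le Cn^{27}$ of $t(\calI_q)_{p,p'}$.

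The Doob martingale of this integral is a stochastic integral against the compensated counting processes. By \eqref{eq:c1}, its jump at an event of node $r$ is bounded by the $r$th coordinate of $\int_0^\infty e^{s(A-\Id)}\omega\,ds$. This vector has $\ell_1$ norm at most $Cn^8$. On $\Omega_0$ all intensities are at most $Cn^4$, so the predictable variation is at most $Cn^{16}n^4\delta=Cn^{60}$. Apply \eqref{eq:bern} with $y=n^{32}$, take a union bound over $q,p,p'$ and integer $t$, and use $F\le Bn^8$ between integers. Outside an event of negligible probability, every entry of $\int_0^tX_{P_q}X_{P_q}^\top/\lambda_q^0\,ds-t\calI_q$ is at most $2n^{32}$ in absolute value for all $t\le\delta_+$. By (i),
\[
\|G_q(t)-t\,\Id\|\le Cd^2n^{32}\le Cn^{34}.
\]

Finally, on $\Omega_0$ we have $|\xi_q|\le Cn^5$ and $|\lambda_q^\Delta-\lambda_q^0|\le n^{-17}$. Write
\[
V_q(t)-G_q(t)=\int_0^t\xi_q\xi_q^\top(dN_q-\lambda_q^\Delta ds)+\int_0^t\xi_q\xi_q^\top(\lambda_q^\Delta-\lambda_q^0)\,ds .
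\]
The second term has norm at most $Cn^{33}$. Each entry of the first term, stopped when $\|X\|_\infty$ exceeds $n^4$, has jumps at most $Cn^{10}$ and predictable variation at most $Cn^{64}$. By \eqref{eq:bern} with $y=n^{33.5}$, the first term has norm at most $n^{34.5}$ outside an event of negligible probability. The sum of these bounds is less than $H$, which completes (iii). \qed

\section{Two Lemmas on Complex Parameters}

Let $k\le n$, and let $\varphi_\rho$ be the density of $\calN(0,\rho\,\Id)$ on $\bbR^k$. We use the mean value property: the average of an entire function under a rotation invariant probability measure on a ball of $\mathbb C^k$ equals its value at the center.

\begin{lemma}\label{lem:contour}
Let $f$ be entire on $\mathbb C^k$ and real on $\bbR^k$, with $|f(a)-1|\le1/2$ whenever $|\operatorname{Re}a|\le R$ and $|\operatorname{Im}a|\le R$. For $\rho\in[\eps,2]$ and $U'\sim\calN(0,\Id/\rho)$, define
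\begin{align*}
g_{f,\rho}(y)&=(2\pi)^{-k}\int_{|u|\le R}f(\ii u)\,e^{-\ii u\cdot y-\rho|u|^2/2}\,du,\\
p_{f,\rho}(y)&=\mathbb I(|y|\le\rho R)\,\varphi_\rho(y)\,\bbE\big[\operatorname{Re}f(y/\rho+\ii U');\,|U'|\le R\big].
\end{align*}
Then $g_{f,\rho}$ is real, $p_{f,\rho}\ge0$ and $\sup_y|g_{f,\rho}(y)-p_{f,\rho}(y)|\le e^{-n^3/5}$. Moreover, $|\int p_{f,\rho}-f(0)|$ is negligible.
\end{lemma}

\begin{proof}
The first two claims follow from $f(\bar a)=\overline{f(a)}$ and $\operatorname{Re}f\ge1/2$. Put $F(a)=f(a)e^{-a\cdot y+\rho a\cdot a/2}$. Let $z=y/\rho$ if $|y|\le\rho R$, and $z=Ry/|y|$ otherwise. In both cases $z\cdot y\ge\rho|z|^2$. So for $t\in[0,1]$ and $|u|\le R$,
\begin{equation}\label{eq:Fb}
|F(tz+\ii u)|\le\tfrac32\exp\{-t\rho|z|^2/2-\rho|u|^2/2\}.
\end{equation}
Let $\Phi(t)=(2\pi)^{-k}\int_{|u|\le R}F(tz+\ii u)\,du$, so that $\Phi(0)=g_{f,\rho}(y)$. Since $F$ is holomorphic, $\partial_tF(tz+\ii u)=-\ii z\cdot\nabla_uF(tz+\ii u)$. The divergence theorem turns $\Phi'(t)$ into an integral over the sphere $|u|=R$. By \eqref{eq:Fb} and $\rho R^2/2\ge n^3/4$,
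\[
|\Phi(1)-\Phi(0)|\le e^{Cn\log n-n^3/4}.
\]
If $|y|\le\rho R$, completing the square gives $\Phi(1)=p_{f,\rho}(y)$. Otherwise $|z|=R$, and \eqref{eq:Fb} gives $|\Phi(1)|\le e^{Cn\log n-n^3/4}$. This proves the uniform bound.

With $U$ an independent copy of $U'$, we have $\int p_{f,\rho}=\bbE[\operatorname{Re}f(U+\ii U');|U|\le R,|U'|\le R]$. By the mean value property, the ball $|U+\ii U'|\le R$ contributes $f(0)$ times its probability. Its complement has probability at most $2^ke^{-\rho R^2/4}$, which is negligible.
\end{proof}

On $[0,\sigma]$ we have, on every path,
\begin{equation}\label{eq:sure}
|\xi_q|\le Cn^5,\qquad\|G_q(t)-t\,\Id\|\le H,\qquad\|V_q(t)-t\,\Id\|\le2H,
\end{equation}
where the factor two allows for a jump at $\sigma$.

\begin{lemma}\label{lem:mart}
Let $x\in\calX$. For each $q$, let $v_q$ be a predictable $\bbR^{P_q}$-valued process that vanishes after $\sigma\wedge\delta_+$. Let $s\in[0,1]$ be a random variable. Suppose that on every path
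\begin{equation}\label{eq:vreg}
|v_q|\le n^{-14},\qquad\Big\|\int v_qv_q^\top dN_q-s\,\Id\Big\|\le Cn^{-5}.
\end{equation}
With products over the event times of node $q$, define
\begin{gather*}
f_q(a)=e^{s\,a\cdot a/2}\prod_t(1+a\cdot v_q(t))e^{-a\cdot v_q(t)},\qquad S_q^\Delta=\int v_q\,(dN_q-\lambda_q^\Delta dt),\\
\calE_q^\Delta(a)=f_q(a)\exp\{a\cdot S_q^\Delta-s\,a\cdot a/2\}.
\end{gather*}
Then $|f_q(a)-1|\le1/2$ for $|a|\le3R$. For $\Delta\in\calD_n$ and all complex vectors $a_1,\dots,a_M$,
\begin{equation}\label{eq:prod}
\bbE_{\Delta,x}\prod_q\calE_q^\Delta(a_q)=1 .
\end{equation}
\end{lemma}

\begin{proof}
For $|a|\le3R$ we have $|a\cdot v_q|\le3n^{-12}$ and $\sum_t|a\cdot v_q(t)|^2\le2|a|^2$. Expanding the logarithm to second order gives $|\log f_q(a)|\le Cn^{-5}|a|^2+Cn^{-12}|a|^2\le C/n$. Next,
\[
\calE_q^\Delta(a)=\prod_t(1+a\cdot v_q(t))\exp\Big\{-\int a\cdot v_q\,\lambda_q^\Delta dt\Big\}.
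\]
No two nodes have simultaneous events. The product in \eqref{eq:prod} is therefore the terminal value of the stochastic exponential of $\sum_q\int a_q\cdot v_q(dN_q-\lambda_q^\Delta dt)$. Up to $\sigma\wedge\delta_+$ the state is bounded, and hence so are the intensities and the numbers of events. So this local martingale is bounded and has mean one.
\end{proof}

\section{Proof of Theorem \ref{thm:sim}}

Absolute continuity is clear from the constructions in Section~\ref{sec:constr} and below. It suffices to show that the total variation errors are negligible. We write $k=|P_q|$ when $q$ is understood.

\subsection{From Events to Brownian Motion}

Put $\theta_q=\sqrt w\,\calI_q^{1/2}\Delta_q$. By Lemma~\ref{lem:reg}(i), $|\theta_q|^2\le Cwd^2n^{-44}\le1$. We show that the law of $(S_q+\eps U_q)_q$ is at negligible distance from $\bigotimes_q\calN(\theta_q,(1+\eps)\Id)$. After multiplication by $\delta w^{-1/2}$, this is the law of $W(\delta)$. Given $W(\delta)$, the path is a Brownian bridge for every $\Delta$, so (a) follows.

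\emph{The weights.} Define $v_q$ on every path by Step 1 up to time $\sigma$, and by zero afterwards. Put $s=(\sigma\wedge w)/w$. From \eqref{eq:weights},
\[
Q_j=Q_{j-1}\big(\Id-G^{(j)}/(4H)\big).
\]
For stages completed by time $\sigma$, \eqref{eq:sure} gives $\|Q_0\|\le H$ and $\|\Id-G^{(j)}/(4H)\|\le1/2$. Hence $\|Q_j\|\le2^{-j}H$, and every weight used in a stage $j\ge1$ satisfies $\|\Lambda_j\|\le2^{-j}$. It follows that $|v_q|\le Cn^{-15}$. The increment of $V_q$ over a short stage, stopped at $\sigma$, has norm at most $8H$. Therefore
\[
\Big\|\int v_qv_q^\top dN_q-s\,\Id\Big\|\le\frac{2H}w+\frac{8H}w\sum_{j\ge1}4^{-j}\le Cn^{-5}.
\]
So Lemma~\ref{lem:mart} applies on every path, and $f_q$ satisfies the hypotheses of Lemma~\ref{lem:contour}, with $f_q(0)=1$.

Let $\Omega_1=\{\sigma>\delta_+\}$. On $\Omega_1$ we have $s=1$ and $S_q=S_q^0$, and $f_q$ is the function of Step 2. Since $\lambda_q^\Delta-\lambda_q^0=\lambda_q^0\,\xi_q\cdot\theta_q/\sqrt w$,
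\begin{equation}\label{eq:bias}
S_q-S_q^\Delta=\frac1w\sum_{j=0}^J\Lambda_jG^{(j)}\theta_q=\theta_q-\frac{Q_J\theta_q}w\qquad\text{on }\Omega_1 .
\end{equation}
The last term is negligible, because $J=n^3$.

\emph{An unbiased signed density.} On every path define
\[
\hat g_q(y)=(2\pi)^{-k}\int_{|u|\le R}\calE_q^\Delta(\ii u)\,e^{-\ii u\cdot(y-\theta_q)-(1+\eps)|u|^2/2}\,du
=g_{f_q,\,1+\eps-s}(y-\theta_q-S_q^\Delta).
\]
This function depends on $\Delta$ and is used only in the analysis. Let $\|\cdot\|_1$ be the $L^1$ norm on the ball $\{|y|\le R\}$, whose volume is at most $e^{Cn\log n}$. We use three facts.

First, by Lemma~\ref{lem:contour}, $\|\hat g_q\|_1$ exceeds one by at most a negligible amount, on every path.

Second, given a path in $\Omega_1$, the outputs $S_q+\eps U_q$ are independent with densities $\pi_q(y)=p_{f_q,\eps}(y-S_q)/\int p_{f_q,\eps}$. Differentiation under the integral shows that $g_{f_q,\eps}$ has Lipschitz constant at most $e^{Cn\log n}$. By \eqref{eq:bias} and Lemma~\ref{lem:contour}, $\|\hat g_q-\pi_q\|_1$ is negligible on $\Omega_1$.

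Third, by \eqref{eq:prod} and Fubini's theorem,
\[
\bbE_{\Delta,x}\prod_q\hat g_q(y_q)=\prod_qg_{1,\,1+\eps}(y_q-\theta_q).
\]
Each factor on the right is a truncated Fourier inversion of $\varphi_{1+\eps}(y_q-\theta_q)$, and differs from it by a uniformly negligible amount.

Now work in $L^1(\mathcal K)$, where $\mathcal K=\prod_q\{|y_q|\le R\}$, and compare products one factor at a time. There are at most $e^n$ factors, and each has norm at most one plus a negligible amount. By the second fact, $\prod\pi_q-\prod\hat g_q$ has negligible norm on $\Omega_1$. Off $\Omega_1$, the conditional output density has norm at most one, and $\prod\hat g_q$ has norm at most two by the first fact. The probability of $\Omega_1^c$ is negligible by Lemma~\ref{lem:reg}(iii). Taking expectations and using the third fact, we find that the output density is at negligible $L^1(\mathcal K)$ distance from $\prod_q\varphi_{1+\eps}(y_q-\theta_q)$. The latter gives negligible mass to the complement of $\mathcal K$. This proves (a). \qed

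\subsection{From Brownian Motion to Events}

Now put $\theta_q=\sqrt\delta\,\calI_q^{1/2}\Delta_q$, so that again $|\theta_q|\le1$. Let $\phi=\varphi_{1/(1+\eps)}$. The vectors $Z_q=\sqrt\delta\,W_q(w)/w$ are independent with densities $\phi(\cdot-\theta_q)$.

On the space of event paths on $[0,\delta]$, take $v_q=\xi_q/\sqrt\delta$ up to time $\sigma\wedge\delta$, and $s=(\sigma\wedge\delta)/\delta$. Condition \eqref{eq:vreg} follows from \eqref{eq:sure}. Write $\calE_q=\calE_q^0$ and $S_q=S_q^0$. Up to $\sigma\wedge\delta$ we have $1+\theta_q\cdot v_q=\lambda_q^\Delta/\lambda_q^0$. The likelihood formula therefore gives
\begin{equation}\label{eq:lr}
\frac{d\bbP_{\Delta,x}}{d\bbP_{0,x}}=\prod_q\calE_q(\theta_q)\qquad\text{on }\{\sigma>\delta\}.
\end{equation}

\emph{The kernel.} Let $\eta=e^{-n^3/6}$. For real $z$ with $|z|\le R$, define
\[
h_q(z)=\int_{|u|\le R}\calE_q(z+\ii u)\,\phi(u)\,du+\eta\,\calE_q(z).
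\]
Expanding the exponent of $\calE_q(z+\ii u)$ shows that the integral equals
\[
(2\pi(1+\eps))^{k/2}\,e^{z\cdot S_q-s|z|^2/2}\;g_{f_q(z+\cdot),\,1+\eps-s}(sz-S_q).
\]
By Lemma~\ref{lem:contour}, the last factor is at least $-e^{-n^3/5}$. Also $\calE_q(z)\ge\frac12e^{z\cdot S_q-s|z|^2/2}$. Hence $h_q(z)\ge0$ on every path. By \eqref{eq:prod},
\[
\bbE_{0,x}\prod_qh_q(z_q)=\prod_qc_q,\qquad c_q=\eta+\int_{|u|\le R}\phi(u)\,du\le1+\eta .
\]
If all $|Z_q|\le R$, draw the output path with density $\prod_qh_q(Z_q)/c_q$ relative to $\bbP_{0,x}$. Otherwise draw it from $\bbP_{0,x}$. This is a Markov kernel, and it does not depend on $\Delta$.

\emph{Its accuracy.} Let $\Omega_2$ be the set of paths with $\sigma>\delta$ and $|S_q-\theta_q|^2\le n^3/8$ for all $q$. Fix such a path, for which $s=1$. Dropping the nonnegative term $\eta\,\calE_q$ and averaging over $Z_q$ gives
\[
\bbE[h_q(Z_q);|Z_q|\le R]\ge\iint_{|z|\le R,\,|u|\le R}\calE_q(z+\ii u)\,\phi(z-\theta_q)\phi(u)\,du\,dz .
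\]
The domain contains the complex ball of radius $R-1$ about $\theta_q$. By the mean value property, this ball contributes $\calE_q(\theta_q)$ times its Gaussian mass, which is negligibly less than one. On the rest of the domain, $|f_q-1|\le1/2$ gives
\[
\frac{|\calE_q(z+\ii u)|}{\calE_q(\theta_q)}\le3\exp\Big\{(z-\theta_q)\cdot(S_q-\theta_q)-\frac{|z-\theta_q|^2}2+\frac{|u|^2}2\Big\}\le3e^{n^3/16+|u|^2/2}.
\]
The integrand there is thus at most $3\calE_q(\theta_q)\exp\{n^3/16-\eps(R-1)^2/2\}$ in absolute value. Since $\eps R^2/2=n^3/4$, its integral is a negligible multiple of $\calE_q(\theta_q)$.

The $Z_q$ are independent, so these bounds multiply. By \eqref{eq:lr}, the output density on $\Omega_2$ is at least $(1-e^{-cn^3})\,d\bbP_{\Delta,x}/d\bbP_{0,x}$. The total variation error is therefore at most $e^{-cn^3}+\bbP_{\Delta,x}(\Omega_2^c)$.

It remains to bound this probability. On $\{\sigma>\delta\}$ we have $S_q=S_q^\Delta+G_q(\delta)\theta_q/\delta$, so $|S_q-\theta_q|\le|S_q^\Delta|+1$. For real $a$ with $|a|\le R$, Lemma~\ref{lem:mart} gives $\bbE_{\Delta,x}\exp\{a\cdot S_q^\Delta-|a|^2/2\}\le2$. Apply Markov's inequality with $|a|=r=n^{3/2}/6$, along a $1/2$-net of the unit sphere with at most $5^k$ points. This gives
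\[
\bbP_{\Delta,x}(|S_q^\Delta|>2r)\le2\cdot5^ke^{-r^2/2}.
\]
Since $(2r+1)^2\le n^3/8$, a union bound and Lemma~\ref{lem:reg}(iii) show that $\bbP_{\Delta,x}(\Omega_2^c)$ is negligible. This proves (b). \qed

\section{Proof of Theorem \ref{thm:delay}}

If $\gamma\le2\delta$, take $T'=2\delta$. Otherwise let $K=\lceil e^{2n}\rceil$. Replacing $T$ by $T\wedge t_0$ for a large $t_0$ does not increase any delay. So we may assume that $T$ is bounded and $\bbE_\infty T\ge\gamma-1$.

\emph{A starting history.} The ARL of $T$ might come from rare runs longer than $K$ blocks, where \eqref{eq:stream} is not used. We first rule this out by conditioning. Call the time $j\delta$ \emph{ordinary} if $X(j\delta)\in\calX$. If $T$ is a procedure for the Brownian model, call every time $j\delta$ ordinary. Let
\[
\gamma^*=\sup_j\operatorname{ess\,sup}\ \bbE_\infty[(T-j\delta)^+\mid\calF_{j\delta}]\;\mathbb I(j\delta\text{ is ordinary}).
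\]
Then $\gamma-1\le\gamma^*<\infty$. Choose $j_0$ and an event $E\in\calF_{j_0\delta}$ of positive probability on which $j_0\delta$ is ordinary and the conditional mean is at least $\gamma^*-1$. Write $\bbP_E=\bbP_\infty(\cdot\mid E)$ and $T_1=(T-j_0\delta)^+$.

Let $\nu\ge0$ be the number of blocks from time $(j_0+K)\delta$ to the next ordinary time. By Lemma~\ref{lem:reg}(ii), $\|X\|_\infty$ decreases in mean by at least $n^3/2$ per block while the state is outside $\calX$. Its mean at time $(j_0+K)\delta$ is at most $n^3/2$. Optional stopping gives $\bbE_E\nu\le1$. By the definition of $\gamma^*$,
\[
\gamma^*-1\le\bbE_ET_1\le\bbE_E[T_1\wedge K\delta]+\delta+\gamma^*\,\bbP_E(T_1>K\delta).
\]
If $\bbP_E(T_1>K\delta)\ge e^{-n}$, then $\bbE_E[T_1\wedge K\delta]\ge K\delta e^{-n}\ge\gamma$. Otherwise the display bounds this mean below by $(1-e^{-n})(\gamma-1)-1-\delta$. In both cases,
\begin{equation}\label{eq:trunc}
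\bbE_E[T_1\wedge K\delta]\ge\gamma-3-\delta .
\end{equation}

\emph{The procedure.} Draw a fictitious history on $[0,j_0\delta]$ from $\bbP_E$, including the auxiliary randomness of $T$. Extend it by converting the observed data block by block, and run $T$ on the result. Let $T''$ be the end of the first input block after which one of the following holds: $T$ has stopped, the real or simulated Hawkes state is outside $\calX$, or $K$ blocks have been read. Set $T'=T''+2\delta$.

\emph{Run length.} Input blocks are longer than output blocks. By \eqref{eq:stream} and \eqref{eq:trunc},
\[
\bbE_\infty T'\ge\gamma-3-\delta-2K^2\delta e^{-n^2}+2\delta\ge\gamma .
\]

\emph{Delay.} Fix $\tau$ and $\Delta$. Let $j\delta_+$ be the first input boundary at or after $\tau$, and condition on everything observed or drawn up to that time. If $T''\le j\delta_+$, then $(T'-\tau)^+\le\delta_++2\delta$. Otherwise the Hawkes state is in $\calX$, and all later input blocks have parameter $\Delta$. By \eqref{eq:stream}, the remaining output is within total variation $2Ke^{-n^2}$ of the target model, continued from the output history with a change at time $(j_0+j)\delta$.

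The law of that output history is absolutely continuous with respect to the no-change law, by the last statement of Theorem~\ref{thm:sim}. This holds even if $\tau$ falls inside a block. So the essential supremum in $\EDD(T,\Delta)$ applies to it almost surely. The conditional mean number of further blocks read is therefore at most $\EDD(T,\Delta)/\delta+1+2K^2e^{-n^2}$. Hence
\[
\EDD(T',\Delta)\le\delta_++\delta_+\Big(\frac{\EDD(T,\Delta)}\delta+1+2K^2e^{-n^2}\Big)+2\delta\le\Big(1+\frac1n\Big)\EDD(T,\Delta)+5\delta .
\]
Applying this in both directions and taking infima gives \eqref{eq:minimax}. \qed

\section{Proof of Corollary \ref{cor:sparse}}

We have $n\ge\log L\to\infty$ and $\delta\le1/\iota$. By \eqref{eq:minimax}, it suffices to treat the Brownian model. Measure time in units of $1/\iota$. Projection on the possible drifts gives $L$ independent standard Brownian motions, of which at least $L^{1-b}$ acquire drift one. The other coordinates are independent noise. The ARL must be at least $\gamma\iota$. Put $t=2r\log L$.

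\emph{Lower bound.} Let $0<r<r^*(b)$, and choose $b'\in(1/2,b)$ with $r<r^*(b')$. As in \citet{lai}, there is a $j$ with $\bbP_\infty(T>jt)>0$ and
\[
\bbP_\infty(T\le(j+1)t\mid T>jt)\le t/(\gamma\iota)=o(1),
\]
since otherwise $\bbE_\infty T<\gamma\iota$. At time $jt$, give each stream a drift independently with probability $L^{-b'}$. The increments over the next window are sufficient for the drifts. For $r<r^*(b')$, the total variation distance between
\[
\calN(0,1)^{\otimes L}\quad\text{and}\quad\{(1-L^{-b'})\calN(0,1)+L^{-b'}\calN(\sqrt{2r\log L},1)\}^{\otimes L}
\]
tends to zero \citep{ingster,dj}. With probability tending to one, at least $L^{1-b}$ streams are affected. So for some $\Delta\in\Theta_b$, the conditional probability of stopping within the window is $o(1)$. Then $\EDD(T,\Delta)\ge(1-o(1))t$.

\emph{Upper bound.} Let $r>r^*(b)$. There are $y\in(0,1)$ and $a\in(0,(1-y)/2)$ with
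\[
1-b-(\sqrt y-\sqrt r)_+^2>(1-y)/2+2a .
\]
Indeed, take $y=4r$ if $r<1/4$, take $y$ close to one otherwise, and then take $a$ small. Count the streams whose increment over the last window of length $t$ exceeds $\sqrt{2yt\log L}$. Without a change, this count is binomial with mean $m_0=L^{1-y+o(1)}$. Raise an alarm if it exceeds $m_0+L^{(1-y)/2+a}$. By Bernstein's inequality, each window gives a false alarm with probability at most $e^{-L^a}$ for large $L$.

In a window after the change, the mean count exceeds $m_0$ by at least $L^{(1-y)/2+2a}$, and the variance is at most the mean. By Chebyshev's inequality, the alarm is raised with probability $1-o(1)$, uniformly over $\Theta_b$. For a fixed integer $l$, test at the multiples of $t/l$ from time $t$ on. A union bound shows that the ARL is at least $\gamma\iota$ for large $L$. Disjoint windows are independent, so the delay is at most $(1+1/l+o(1))t$. Let $r\downarrow r^*(b)$ and $l\to\infty$. \qed

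\end{document}
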